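# Forecasting with Supervised Factors When the Irrelevant Component Is Arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Padha & Lee [2025] bound the error of the Three-Pass Regression Filter (3PRF) when the relevant and irrelevant factors have strengths $N^{\psi_f}$ and $N^{\psi_g}$. Their bound grows polynomially in $N^{\psi_g}$ and requires $\psi_f>\psi_g/2$. We improve it in two ways. (1) For 3PRF itself, we remove one term and two growth restrictions, and we find the exact region of consistency. (2) We construct a weighted 3PRF whose rate does not involve $\psi_g$. This second result concerns real-time forecasts and holds path by path. The irrelevant part of the predictors must be exogenous and essentially orthogonal to the relevant loadings, but no condition is placed on its rank, eigengaps, moments, stationarity or serial dependence. The rate is an explicit function of its sample eigenvalues. For every envelope on these eigenvalues, we prove a matching lower bound over all forecasting methods.

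Keywords: Weak factors, irrelevant factors, three-pass regression filter, real-time forecasting, minimax rate.

JEL Classification: C22, C38, C53, C55

## 1 Introduction

Forecasts from large panels are commonly built on estimated factors, following Stock & Watson [2002]. The Three-Pass Regression Filter (3PRF) of Kelly & Pruitt [2015] uses proxies to estimate only the factors that matter for the target. Its setting is

$$y_{t+h}=\beta_0+\beta'f_t+u_{t+h},\tag{1.1}$$

$$x_t=\phi_0+\Phi^\circ_f f_t+\Phi_g g_t+\varepsilon_t,\tag{1.2}$$

where $x_t$ holds $N$ predictors, $f_t$ the relevant factors and $g_t$ the irrelevant ones. Padha & Lee [2025] let the squared loadings on the two groups sum to order $N^{\psi_f}$ and $N^{\psi_g}$, and let $u_{t+h}$ depend on a few idiosyncratic series. Their Theorem 1 shows that 3PRF estimates $\beta_0+\beta'f_t$ with an error of order

$$\Xi_{NT}^{-1}=\max\left(T^{-1/2},\;N^{-\psi_f/2},\;N^{\psi_g/2-\psi_f},\;N^{\psi_g-\psi_f}T^{-1/2}\right).\tag{1.3}$$

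They require $N^{1-\psi_f}=O(\sqrt T)$, and also $T=O(N)$ when the target depends on idiosyncratic series. We address two questions raised by (1.3).

The first is whether (1.3) is the true rate of 3PRF. When the bulk of the idiosyncratic terms is exogenous, it is not. Theorem 1 deletes the third term and both growth restrictions. It adds the term $N^{1-\psi_f}/T$, which is $O(T^{-1/2})$ under the first restriction. It also gives a necessary and sufficient condition for consistency.

The second is how much harm irrelevant variation must do to any method. Theorem 2, our main result, analyzes a filter with a weighted second pass. The predictors may contain an exogenous component that follows any path. It may consist of many factors of different strengths, and it may have unit roots, breaks or infinite variance. Let $\mu_j$ be its sample eigenvalues, and let $\lambda$ be the strength of the weakest relevant factor. The mean squared error of the real-time forecasts is then at most of order

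$$\frac1\lambda+\frac1T+\frac1T\sum_j\log\left(1+\frac{\mu_j^2}{\lambda^2}\right).\tag{1.4}$$

The theorem is in fact sharper than (1.4). A strong irrelevant factor costs only $O(1/T)$, whatever its strength, unless it grows rapidly during the forecast period. A floor common to all the $\mu_j$ can also be subtracted. Under the growth restriction of Padha & Lee [2025], the rate (1.3) thereby becomes $T^{-1/2}+N^{-\psi_f/2}$. Theorem 3 shows that our bound is minimax optimal, logarithm included.

Several earlier results are close to ours. Cook & Forzani [2018, 2019] obtain bounds of the type in Theorem 1(a) for partial least squares with independent Gaussian data. Barigozzi *et al.* [2026] develop inference for a matrix-valued 3PRF with pervasive loadings. Giglio *et al.* [2023] handle weak factors by selecting predictors on which they are strong. Bing *et al.* [2021] and Boot & Keijsers [2025] study Principal Component Regression (PCR), and we compare rates in Section 4.1. Guarantees for arbitrary regressor paths, and the device of including the current regressor in the design matrix, are due to Vovk [2001] and Azoury & Warmuth [2001]. Their general bounds are polynomially slower than (1.4) in the present problem. To our knowledge, no optimal rate for factor-based forecasts has been available without a stochastic model for the irrelevant component.

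Our assumptions do not nest those of Padha & Lee [2025]. In particular, we require most idiosyncratic series to be exogenous, whereas they impose unconditional moment bounds. We treat the factor-based forecast, which is the subject of both parts of their Theorem 1, and not their subsequent LASSO step.

Section 2 defines the estimator and Section 3 lists the assumptions. Section 4 states and discusses the results, and Section 5 concludes. All proofs are in Appendix A.

### 1.1 Definitions and notations

Dates run from $0$ to $T$, limits are taken as $T\to\infty$, and $N$ may depend on $T$. The horizon $h\ge1$ is fixed. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. $P_A$ is the projection on the columns of $A$, and $P_A^\perp=I-P_A$. $M$ is a fixed constant, while $c$ and $C$ may change between lines. For a random $\rho>0$, $a=O_p(\rho)$ means $a/\rho=O_p(1)$.

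We remove means recursively, as in Brown *et al.* [1975]. For a series $a_0,\dots,a_T$, put

$$\check a_t=\sqrt{\tfrac{t}{t+1}}\Big(a_t-\tfrac1t\sum_{s<t}a_s\Big),\qquad t=1,\dots,T.$$

This linear map has orthonormal rows, and $\sum_{s=1}^t\check a_s\check b_s'$ is the centered sum of cross products over dates $0,\dots,t$. Capital letters denote matrices of transformed series. Thus $X,Y,Z,F_f,F_g$ have rows $\check x_t',\check y_{t+h},\check z_t',\check f_t',\check g_t'$, and $F=(F_f,F_g)$. Sample covariances are $S_{ab}=T^{-1}\sum_{t=1}^T\check a_t\check b_t'$.

A superscript $(t)$ selects the first $t$ rows of a data matrix, or the leading $t\times t$ block of a matrix indexed by dates on both sides. The error of a forecast is

$$e_t=\hat y_{t+h}-\beta_0-\beta'f_t .$$

## 2 The Estimator

Let $z_t$ be the vector of proxies. The first two passes of 3PRF produce a nonsingular linear transformation of $S_{zx}x_t$. The third regresses $y_{t+h}$ on this vector and a constant. A constant in Pass 2 amounts to replacing $x_t$ by its deviation from the cross-sectional mean. Our results cover that version when the assumptions are imposed on these deviations.

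The estimated factors of 3PRF span the columns of $XX'Z$. Each principal component of the predictors is therefore weighted by its eigenvalue, so a chance correlation between a proxy and a strong irrelevant factor is greatly magnified. We cap these weights.

At origin $t$, the forecaster observes $x_s$ for $s\le t$ and $(z_s,y_{s+h})$ for $s\le t-h$. Let $Z_{[t]}$ and $Y_{[t]}$ be $Z^{(t)}$ and $Y^{(t)}$ with their last $h$ rows set to zero. Let $\bar y_t$ be the mean of the observed targets, and put $\mathcal K_t=X^{(t)}X^{(t)\prime}/T$. The inputs are an initial window $T_0$ and a number $\pi\in(0,1)$.

**Algorithm 1: Weighted 3PRF**

| Pass | Description |
|---|---|
| 0. | Let $\hat\tau$ be the smallest eigenvalue of $\mathcal K_{T_0}$, and put $H_t(k)=(\mathcal K_t-\hat\tau I)(\mathcal K_t-\hat\tau I+kI)^{-1}$. |
| | Let $\hat\kappa$ be the supremum of those $k>0$ for which the smallest eigenvalue of $(Z^{(T_0)\prime}Z^{(T_0)})^{-1}Z^{(T_0)\prime}H_{T_0}(k)Z^{(T_0)}$ is at least $\pi$. |
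| 1–2. | At each origin $t\in\mathcal T=\{T_0+h,\dots,T\}$, compute $\hat F_t=H_t(\hat\kappa)Z_{[t]}$. Call its last row $\hat f_t'$. |
| 3. | Compute $\hat\beta_t=(\hat F_t'\hat F_t)^{-1}\hat F_t'Y_{[t]}$ and forecast $\hat y_{t+h}=\bar y_t+\hat\beta_t'\hat f_t$. |

If a step is undefined, the forecast is $\bar y_t$. The division by $T$ in $\mathcal K_t$ does not affect the forecasts. We evaluate them by

$$\mathcal L=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}e_t^2 .$$

**Remark 1.** *When $\hat\tau=0$, Pass 2 is a weighted cross-section regression with weight matrix $(X^{(t)\prime}X^{(t)}/T+\hat\kappa I)^{-1}$. Weighted factor estimation goes back at least to Boivin & Ng [2006]. Subtracting $\hat\tau$ removes the contribution of each observation's own noise. Related corrections are the negative ridge penalty studied by Tsigler & Bartlett [2023] and the de-floored PCR of Zhao [2026].*

## 3 Setup

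**Assumption 1.** *(Target, proxies and factors). The target satisfies (1.1), and $z_t=a_0+\Lambda q_t$ with $q_t=f_t+w_t$ and $\Lambda$ nonsingular. The vector $\beta$ and the dimensions $K_f\ge1$ of $f_t$ and $K_g\ge0$ of $g_t$ are fixed. The vector $\xi_t=(f_t',g_t',u_{t+h},w_t')'$ has mean zero and a fixed covariance matrix $\Delta$. Moreover:*

1. *$(f_t',g_t')'$ has identity covariance matrix and is uncorrelated with $(u_{t+h},w_t')'$.*
2. *$\mathbb E\|\xi_t\|^4\le M$.*
3. *$\max_{t\le T}\|\sum_{s\le t}\xi_s\|$ and $\max_{t\le T}\|\sum_{s\le t}(\xi_s\xi_s'-\Delta)\|$ are $O_p(\sqrt T)$.*

These are the usual conditions on proxies, with partial sums controlled uniformly because the window expands. If $K_f=1$ and $\beta\ne0$, the target can be its own proxy.

We call a collection $\mathcal V$ of random variables *exogenous* if

$$\mathbb E\Big[\big\|\textstyle\sum_{s=0}^Ta_s\xi_s\big\|^2\,\Big|\,\mathcal V\Big]\le M\sum_{s=0}^Ta_s^2\quad\text{for all real }a_0,\dots,a_T.\tag{3.1}$$

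The weights may then also be functions of $\mathcal V$. It suffices that $\mathcal V$ be independent of $\{\xi_s\}$ and that $\xi_s$ have a bounded spectral density.

**Assumption 2.** *(General predictors). The predictors are*

$$x_t=\phi_0+\Phi_ff_t+\Phi_gg_t+v_t+r_t,$$

*where $\Phi=(\Phi_f,\Phi_g)$ is nonrandom with full column rank, and:*

1. *$\Phi_f'\Phi_g=0$ and $V\Phi=0$.*
2. *$V$ is exogenous.*
3. *$\|R\|_F^2=O_p(T)$.*

*We write $\lambda$ for the smallest eigenvalue of $\Phi_f'\Phi_f$.*

Nothing else is assumed about $v_t$. The factors $f_t$ and $g_t$ may have any mixture of strengths and may be correlated at leads and lags. The remainder $r_t$ may depend on all the other variables in any way. It absorbs small violations of orthogonality, as well as the idiosyncratic series that enter the target and proxies. The next assumption describes the special case that corresponds to Padha & Lee [2025].

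**Assumption 3.** *(Approximate factor model). Equation (1.2) holds with $K_g\ge1$, $N\to\infty$, nonrandom loadings and $\psi_f,\psi_g\in(0,1]$. Moreover, $\varepsilon_t=\varepsilon_t^*+\varepsilon_t^\dagger$, and for every $t$:*

1. *The eigenvalues of $\Phi_f^{\circ\prime}\Phi_f^\circ$ are of exact order $N^{\psi_f}$, and those of $\Phi_g'\Phi_g$ are of exact order $N^{\psi_g}$. Also $\|\Phi_g'\Phi_f^\circ\|^2\le MN^{\min(\psi_f,\psi_g)}$.*
2. *The sequence $\{\varepsilon_s^*\}$ is exogenous, $\|\mathbb E\varepsilon_t^*\varepsilon_t^{*\prime}\|\le M$, and $\sum_{s=0}^T\mathbb E(\varepsilon_s^{*\prime}\varepsilon_t^*)^2\le M(N^2+NT)$.*
3. *For a nonrandom orthogonal projection $P_S$ of rank at most $M$, we have $\varepsilon_t^\dagger=P_S\varepsilon_t^\dagger$, $\mathbb E\|\varepsilon_t^\dagger\|^2\le M$ and $\|P_S\Phi_g\|\le M$.*

Part 1 corresponds to their Assumptions 2.2 and 4.1. The moment bounds in part 2 follow from the weak-dependence conditions of Bai [2003]. Part 3 corresponds to their Assumptions 8 and 9. Here $\varepsilon_t^\dagger$ collects the finitely many series that enter the target and proxies, together with the series that depend on them. Both parts of their Theorem 1 are therefore treated at once.

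**Assumption 4.** *(Inputs). $T/M\le T_0\le T/2$, and $\pi$ is a fixed positive number below the smallest eigenvalue of $\operatorname{Var}(q_t)^{-1}$.*

With one proxy, $\pi$ is any number below the population $R^2$ of the proxy on the relevant factor. No knowledge of the factor strengths or of the irrelevant component is needed.

## 4 Theoretical Results

We begin with the ordinary 3PRF, estimated on dates $0,\dots,T$. Define

$$\Theta=\frac{N^{\psi_g-\psi_f}}{\sqrt T}+\frac{N^{1-\psi_f}}{T}.$$

**Theorem 1.** *Let Assumptions 1 and 3 hold.*

*(a) If $\Theta\to0$, then at any date $t$, in or out of sample, the ordinary 3PRF satisfies*

$$e_t=O_p\left(T^{-1/2}+N^{-\psi_f/2}+\Theta\right).$$

*The same bound holds for $(T^{-1}\sum_{t=0}^Te_t^2)^{1/2}$.*

*(b) Suppose that $K_f=1$ and $z_t=y_{t+h}=f_t+u_{t+h}$, with $(f_t,u_{t+h})$ i.i.d. $N(0,I_2)$ and independent of $\{g_s,\varepsilon_s\}$. Suppose also that $\operatorname{tr}S_{\varepsilon\varepsilon}\ge N/M$ with probability approaching one. If $N^{\psi_f/2}\Theta\to\infty$, then*

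$$\min(1,\Theta^2)=O_p\Big(T^{-1}\sum_{t=0}^Te_t^2\Big).$$

In the setting of part (b), the in-sample mean squared error of 3PRF thus tends to zero in probability if and only if $\Theta\to0$. The condition $\psi_f>\psi_g/2$ plays no role. Removing the remaining dependence on $\psi_g$ requires a different estimator.

We now turn to Algorithm 1. Let $\tau\ge0$ be any function of $V$ that does not exceed the smallest eigenvalue of $VV'/T$. The choice $\tau=0$ is always allowed. Put

$$D=(VV'/T-\tau I)/\lambda .$$

Let $m_1\ge\dots\ge m_T$ be the eigenvalues of $D$. Let $m_1^0\ge\dots\ge m_{T_0}^0$ be those of $D^{(T_0)}$, with $m_j^0=0$ for $j>T_0$. Interlacing gives $0\le m_j^0\le m_j$. Define

$$d=\sum_{j=1}^T\min(1,m_j^2)\left(1+\log\frac{1+m_j}{1+m_j^0}\right),\qquad \rho^2=\frac{\lambda+\tau}{\lambda^2}+\frac{1+d}{T}.$$

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold. If $\rho\to0$ in probability, then Algorithm 1 satisfies*

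$$\mathcal L=O_p(\rho^2).$$

The quantity $d$ counts the irrelevant directions that matter. A direction weaker than the relevant factors contributes its squared relative strength. A stronger direction contributes one, plus the logarithm of its growth since the initial window. Termwise comparison gives

$$d\le2\sum_jm_j^2\qquad\text{and}\qquad d\le3\sum_j\log(1+m_j^2).\tag{4.1}$$

The second inequality, with $\tau=0$, yields (1.4).

**Corollary 2.1.** *Let Assumptions 1, 3 and 4 hold. Each bound below holds for every $\psi_g$, provided that it tends to zero.*

*(a) $\mathcal L=O_p\left(T^{-1}+N^{-\psi_f}+N^{2-2\psi_f}T^{-2}\right)$.*

*(b) If the $\varepsilon_t^*$ are i.i.d. Gaussian over time, then $\mathcal L=O_p\left(T^{-1}+N^{-\psi_f}+N^{1-2\psi_f}T^{-1}\right)$.*

*(c) If $\{g_t\}$ is independent of $\{f_t,u_{t+h},w_t,\varepsilon_t^*,\varepsilon_t^\dagger\}$, it may be removed from $\xi_t$ and given any law. Parts (a) and (b) then hold with $T^{-1}\log\Upsilon$ added, where $\Upsilon$ is the smallest number at least one such that $F_g'F_g\preceq\Upsilon F_g^{(T_0)\prime}F_g^{(T_0)}$.*

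*(d) Suppose that $(\xi_t,\varepsilon_t)$ is strictly stationary. For each $\ell\in\mathcal T$, apply Algorithm 1 to dates $T-\ell,\dots,T$, and take the median of the forecasts made at origin $T$. The squared error $e_T^2$ of this single forecast obeys the bound in (a), or the bound in (b) when that applies.*

In part (c), $\Upsilon=O_p(1)$ for random walks and polynomial trends, so these cost nothing in rate. Part (d) combines forecasts across estimation windows, an idea of Pesaran & Timmermann [2007]. It gives a bound at a single date, as in (1.3).

For the lower bound, fix $\lambda\ge1$, $\tau\ge0$ and an envelope $\delta_1\ge\dots\ge\delta_T\ge0$ with $k$ positive entries. Let $N\ge k+1$ if $\tau=0$, and $N\ge k+1+T$ otherwise. Let $\mathcal P$ be the class of models satisfying Assumptions 1 and 2 in which:

- $K_f=1$, $K_g=0$ and $\|\Phi_f\|^2=\lambda$;
- $z_t=y_{t+h}=f_t+u_{t+h}$, with $(f_t,u_{t+h})$ i.i.d. $N(0,I_2)$;
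- $V$ is nonrandom with $0\le m_j\le\delta_j$ for all $j$, and $\mathbb E\|R\|_F^2\le6T$.

Define

$$\rho_*^2=\frac{\lambda+\tau}{\lambda^2}+\frac1T\sum_{j=1}^T\log(1+\delta_j^2).$$

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all large $T$, every real-time forecasting rule satisfies*

$$\sup_{\mathcal P}\;\mathbb P\left(\mathcal L\ge c\min(1,\rho_*^2)\right)\ge c .$$

*The rule may depend on $\lambda$, $\tau$ and the envelope.*

Suppose that $\delta_1\ge1$, which changes $\rho_*^2$ by at most $O(1/T)$, and that $\rho_*\to0$. By Theorem 2 and (4.1), Algorithm 1 attains $\mathcal L=O_p(\rho_*^2)$ along every sequence of models in $\mathcal P$. Hence $\rho_*^2$ is the minimax rate, and one procedure attains it for all envelopes at once.

**Remark 2.** *Take $N>T$, $\tau=0$ and $\delta_j=N/(T\lambda)$ for all $j$. Theorem 3 shows that no method avoids the term $N^2/(T\lambda)^2$ of Corollary 2.1(a) when the noise is known only to satisfy $\|V\|^2\le N$. The faster rate in part (b) arises because serial independence concentrates the eigenvalues near their floor.*

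### 4.1 Discussion and Comparison with Principal Component Regression

For $N\asymp T$, the orders of the forecast error are as follows.

| Result | Error | Range of consistency |
|---|---|---|
| Padha & Lee [2025] | $N^{-\psi_f/2}+N^{\psi_g/2-\psi_f}$ | $\psi_f\ge1/2$ and $\psi_f>\psi_g/2$ |
| Theorem 1 | $N^{-\psi_f/2}+N^{\psi_g-\psi_f-1/2}$ | $\psi_f>\psi_g-1/2$ |
| Corollary 2.1 | $N^{-\psi_f/2}$ | all $\psi_f,\psi_g$ |

At $(\psi_f,\psi_g)=(0.6,0.9)$, the three rates are $N^{-0.15}$, $N^{-0.2}$ and $N^{-0.3}$.

For PCR with i.i.d. sub-Gaussian data and $K$ factors, Bing *et al.* [2021] obtain a squared error of order $(K+\log T)/T+(1+N/T)/\lambda$. Corollary 2.1(a) allows serial dependence and replaces $N/(T\lambda)$ by its square.

Boot & Keijsers [2025, Theorem 1] allow serially correlated errors and a common factor strength $\psi$. For $N\asymp T$, their PCR rate is $N^{-\psi/2}+N^{-(3\psi-1)/2}$, which requires $\psi>1/3$. Corollary 2.1(d) gives $N^{-\psi/2}$ for every $\psi>0$. Their result for independent errors requires $N^{1-\psi}/T\to0$, whereas Corollary 2.1(b) needs only $N^{1-2\psi}/T\to0$.

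For bounded targets, the bound of Vovk [2001] and Azoury & Warmuth [2001] with penalty $T\kappa$ gives an average regret of order

$$\kappa/\lambda+T^{-1}\log\det(I+X'X/(T\kappa)).$$

With white idiosyncratic noise and $N\asymp T$, this is at best of order $\lambda^{-1/2}$, against our $\lambda^{-1}$. The gain has two sources. Pass 3 undoes the shrinkage, which eliminates the term $\kappa/\lambda$. In addition, Lemma 2 charges small eigenvalues quadratically rather than linearly.

## 5 Conclusion

Part of the sensitivity to irrelevant factors in (1.3) comes from the bound, and the rest comes from the unweighted second pass. Once that pass is weighted, the strength of an irrelevant factor ceases to matter beyond the strength of the relevant ones. This holds in real time and along arbitrary paths, at a rate that no method can improve. Two questions remain open: whether the input $\pi$ can be dispensed with, and whether the LASSO stage admits a comparable pathwise theory.

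## Appendix A

Section A1 contains two lemmas. Sections A2, A3 and A4 prove Theorems 1, 2 and 3, and Section A3 also proves Corollary 2.1. Both filters are invariant to nonsingular transformations of the proxies, so we take $\Lambda=I$ and $Z=Q$. We write $\boldsymbol\xi$ for the matrix with rows $\check\xi_t'$.

### A1 Supplementary Lemmas

For a positive definite $\Sigma$, let $B(\Sigma)$ be the lower triangular matrix with positive diagonal such that $B\Sigma B'=I$. This one matrix describes the ridge regressions at all origins, a fact that also underlies the identity of Zhdanov & Kalnishkan [2013]. Put $\varphi(\Sigma)=\operatorname{tr}(\Sigma^{-1}-I)+\log\det\Sigma$.

**Lemma 1.** *Let $B=B(\Sigma)$.*

1. *$(\Sigma^{(t)})^{-1}=B^{(t)\prime}B^{(t)}$, and its last row is $B_{tt}$ times the last row of $B^{(t)}$.*
2. *The rows $t>T_0$ of $B-I$ have total squared norm at most $\varphi(\Sigma)-\varphi(\Sigma^{(T_0)})$.*
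3. *Along a differentiable path of positive definite matrices, $\|\dot B\|_F\le\|B\|\,\|B\dot\Sigma B'\|_F$.*

*Proof:* Item 1 follows from triangularity.

Item 2: Let $B_{t\cdot}$ be row $t$. Since $\log b\le b-1$, row $t$ of $B-I$ has squared norm

$$\|B_{t\cdot}\|^2-2B_{tt}+1\le\|B_{t\cdot}\|^2-1-\log B_{tt}^2 .$$

By item 1, the right side summed over $t\le n$ equals $\varphi(\Sigma^{(n)})$.

Item 3: Differentiating $B\Sigma B'=I$ shows that the lower triangular matrix $E=\dot BB^{-1}$ satisfies $E+E'=-B\dot\Sigma B'$. Hence $\|E\|_F\le\|B\dot\Sigma B'\|_F$, and $\dot B=EB$. ∎

For Lemma 2 and Theorem 2, we premultiply the first $T_0$ rows of every data matrix by an orthogonal matrix, depending only on $V$, that diagonalizes $D^{(T_0)}$. This changes neither $\hat\tau$, $\hat\kappa$ nor the forecasts. It preserves cross products over the first $t\ge T_0$ rows. By (3.1), for any matrix $E$ that is a function of $V$,

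$$\mathbb E\big[\|E\boldsymbol\xi\|_F^2\mid V\big]\le M\|E\|_F^2,\qquad \mathbb E\big[\|E\mathcal D\|_F^2\mid V\big]\le M\|E\|_F^2,\tag{A1.1}$$

where $\mathcal D=\operatorname{diag}(\|\check\xi_1\|,\dots,\|\check\xi_T\|)$.

**Lemma 2.** *Let $\Sigma_0=I+(\lambda/\kappa)D$ and $B_0=B(\Sigma_0)$. For each fixed $L\ge1$,*

$$\sup_{\lambda/L\le\kappa\le L\lambda}\Big(\|(B_0-I)\boldsymbol\xi\|_F+\|(B_0-I)\mathcal D\|_F\Big)=O_p\big(\sqrt{1+d}\big).$$

*Proof:* First take $\kappa=\lambda$. The leading block of $B_0$ is diagonal, with entries $(1+m_j^0)^{-1/2}$. The first $T_0$ rows of $B_0-I$ therefore have total squared norm at most $\sum_j\min(1,m_j^2/4)$.

By Lemma 1.2, the remaining rows contribute at most $\sum_j[p(m_j)-p(m_j^0)]$, where $p(m)=\log(1+m)-m/(1+m)$. Each summand is at most $m_j^2/2$, and also at most $\log\{(1+m_j)/(1+m_j^0)\}$. Hence $\|B_0-I\|_F^2\le d$ at $\kappa=\lambda$.

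Now let $a=\lambda/\kappa\in[1/L,L]$. Since $\|B_0\|\le1$, Lemma 1.3 gives

$$\|\partial_aB_0\|_F^2\le\sum_j\frac{m_j^2}{(1+am_j)^2}\le L^2d .$$

The supremum of $\|(B_0-I)\boldsymbol\xi\|_F$ is at most its value at $a=1$ plus $\int_{1/L}^L\|\partial_aB_0\,\boldsymbol\xi\|_F\,da$. By (A1.1), this has conditional expectation at most $(1+L^2)\sqrt{Md}$. The same argument applies to $\mathcal D$, and the conditional Markov inequality completes the proof. ∎

### A2 Proof of Theorem 1

In this section, $\lambda=N^{\psi_f}$, $\lambda_g=N^{\psi_g}$ and $\nu_s=\Phi_gg_s+\varepsilon_s$.

**Part (a).** Put $\vartheta=T^{-1/2}+\lambda^{-1/2}+\Theta$. We have

$$S_{xq}=\Phi_f^\circ S_{fq}+\Phi_gS_{gq}+S_{\varepsilon^*q}+S_{\varepsilon^\dagger q},$$

where $S_{fq}=I+O_p(T^{-1/2})$, $S_{gq}=O_p(T^{-1/2})$ and $\|S_{\varepsilon^\dagger q}\|=O_p(1)$. If $a$ is a function of $\{\varepsilon_s^*\}$, then (3.1) gives

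$$\mathbb E\|a'S_{\varepsilon^*q}\|^2\le CT^{-2}\sum_s\mathbb E(a'\varepsilon_s^*)^2 .$$

Take $a$ to be a coordinate vector, a column of loadings, or $\varepsilon_t^*$. This yields

$$\|S_{\varepsilon^*q}\|^2=O_p(N/T),\qquad \|\Phi_f^{\circ\prime}S_{\varepsilon^*q}\|^2=O_p(\lambda/T),\qquad\|\Phi_g'S_{\varepsilon^*q}\|^2=O_p(\lambda_g/T),$$

and $\mathbb E\|S_{q\varepsilon^*}\varepsilon_t^*\|^2\le C(N^2/T^2+N/T)$.

Consequently $\|S_{qx}\nu_t\|\le O_p(1)\,b_t$, where the $O_p(1)$ factor does not depend on $t$ and

$$b_t=\|\Phi_f^{\circ\prime}\nu_t\|+\frac{\|\Phi_g'\nu_t\|}{\sqrt T}+\sqrt{\frac{\lambda_g}T}\,\|g_t\|+\|S_{q\varepsilon^*}\varepsilon_t^*\|+\sqrt{\frac NT}\,\|\varepsilon_t^\dagger\|+\|P_S\nu_t\| .$$

Assumption 3 and $N/T\le1+N^2/T^2$ give

$$\mathbb Eb_t^2\le C(\lambda+\lambda_g^2/T+N^2/T^2)\le C\lambda^2\vartheta^2 .$$

The same bounds show that $\Phi_f^{\circ\prime}S_{xq}=\Phi_f^{\circ\prime}\Phi_f^\circ S_{fq}+O_p(\sqrt\lambda)$, whose inverse is $O_p(1/\lambda)$. Up to a nonsingular affine map, the estimated factor is therefore

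$$\hat f_t=f_t+n_t,\qquad n_t=(S_{qx}\Phi_f^\circ)^{-1}S_{qx}\nu_t .$$

Both $\|n_t\|$ and its root mean square over the sample are $O_p(\vartheta)$.

Since $y_{s+h}=\beta_0+\beta'\hat f_s+u_{s+h}-\beta'n_s$, the slope in Pass 3 satisfies

$$\hat\beta-\beta=S_{\hat f\hat f}^{-1}(S_{fu}+S_{nu}-S_{\hat fn}\beta)=O_p(\vartheta).$$

With bars denoting sample means,

$$e_t=\bar u+\beta'(n_t-\bar n)+(\hat\beta-\beta)'(\hat f_t-\bar f-\bar n).$$

Both claims follow.

**Part (b).** Let $\boldsymbol\nu$ and $\boldsymbol\varepsilon$ have rows $\check\nu_t'$ and $\check\varepsilon_t'$, and put $D_\nu=\boldsymbol\nu\boldsymbol\nu'/(T\lambda)$. Decompose

$$\boldsymbol\nu\boldsymbol\nu'=\boldsymbol\nu P_{\Phi_g}\boldsymbol\nu'+\boldsymbol\varepsilon P_{\Phi_g}^\perp\boldsymbol\varepsilon' ,$$

and note that $\|\boldsymbol\varepsilon P_{\Phi_g}\|_F^2=O_p(T)$. With probability approaching one, the first matrix has norm at least $cT\lambda_g$ and the second has trace at least $cNT$. Both are positive semidefinite, so $\|D_\nu\|_F^2\ge cT\Theta^2$.

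The demeaned fitted values are a multiple of

$$a=\frac{XX'Y}{T\lambda}=F_f\,O_p(1)+D_\nu Y+\frac{\boldsymbol\nu\Phi_f^\circ}{\lambda}\,\frac{F_f'Y}{T}.$$

The last term has norm $O_p(\sqrt{T/\lambda})=o_p(\|D_\nu\|_F)$. By independence, $\|D_\nu Y\|$ and $\|D_\nu F_f\|$ are $O_p(\|D_\nu\|_F)$. Hence $\|a\|^2=O_p(T+\|D_\nu\|_F^2)$, and $E=P_{F_f}^\perp D_\nu$ satisfies $\|E\|_F=\|D_\nu\|_F(1+o_p(1))$.

Given $(F_f,\boldsymbol\nu)$, we have $Y\sim N(F_f,I)$. The Gaussian Laplace transform gives, conditionally and for $s>0$,

$$\mathbb E\exp(-s\|EY\|^2/\|E\|_F^2)\le(1+2s)^{-1/2}.$$

Taking $s=1/(2\epsilon)$ shows that $\|EY\|^2\le\epsilon\|E\|_F^2$ has probability at most $2\sqrt\epsilon$. Thus $\|D_\nu\|_F=O_p(\|P_{F_f}^\perp a\|)$. Finally,

$$\sum_{t=0}^Te_t^2\ge\|P_a^\perp F_f\|^2=\|F_f\|^2\,\frac{\|P_{F_f}^\perp a\|^2}{\|a\|^2},$$

and $\|F_f\|^2/T\to1$ in probability. ∎

### A3 Proofs of Theorem 2 and Corollary 2.1

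**Proof of Theorem 2.** Fix $L\ge1$. In Steps 1–3, stochastic orders are uniform over $\kappa\in[\lambda/L,L\lambda]$ and over $t$. We compare three matrices:

$$\Sigma_0=I+\frac{VV'/T-\tau I}{\kappa},\qquad \Sigma_1=\Sigma_0+\frac{F\Phi'\Phi F'}{T\kappa},\qquad\Sigma_2=I+\frac{XX'/T-\tau I}{\kappa}.$$

Write $B_i=B(\Sigma_i)$ and $G_{it}=(\Sigma_i^{(t)})^{-1}$. Note that $\Sigma_1\succeq\Sigma_0\succeq I$. Step 1 shows that $\Sigma_2$ is positive definite with probability approaching one.

For $t\in\mathcal T$, put $\rho_t=\rho+T^{-1/2}\sum_{t-h<s\le t}\|\check\xi_s\|$. These rows were not rotated and have bounded fourth moments. Hence

$$\max_{t\in\mathcal T}\rho_t=o_p(1),\qquad \sum_{t\in\mathcal T}\rho_t^2\|\check\xi_t\|^2=O_p(T\rho^2).\tag{A3.1}$$

Moreover, $\|Z_{[t]}-Q^{(t)}\|+\|Y_{[t]}-Y^{(t)}\|\le C\sqrt T\rho_t$. We call a sequence $(n_t)$ *negligible* if $\sum_{t\in\mathcal T}\|n_t\|^2=O_p(T\rho^2)$.

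*Step 1: The remainder.* Let $X_0=F\Phi'+V$. Since $V\Phi=0$, we have $\Sigma_1=I+(X_0X_0'/T-\tau I)/\kappa$. Every eigenvalue $\mu$ of $X_0X_0'/T$ is at least $\tau$, so

$$\|B_1X_0\|^2=T\max_\mu\frac{\mu}{1+(\mu-\tau)/\kappa}\le T(\kappa+\tau).$$

Using $X=X_0+R$,

$$\|B_1(\Sigma_2-\Sigma_1)B_1'\|_F\le\frac{2\sqrt{T(\kappa+\tau)}\,\|R\|_F+\|R\|_F^2}{T\kappa}=O_p(\rho).$$

With probability approaching one, every $\Sigma$ on the segment from $\Sigma_1$ to $\Sigma_2$ therefore satisfies $\Sigma\succeq\Sigma_1/2$. Then $\|B(\Sigma)\|^2\le2$ and $\|B(\Sigma)B_1^{-1}\|^2\le2$. Integrating Lemma 1.3 along the segment gives $\|B_2-B_1\|_F=O_p(\rho)$.

Let $\ell_{it}'$ be the last row of $G_{it}$. By Lemma 1.1,

$$\max_t\|G_{2t}-G_{1t}\|=O_p(\rho),\qquad\sum_t\|\ell_{2t}-\ell_{1t}\|^2=O_p(\rho^2).\tag{A3.2}$$

*Step 2: Cross products.* Put $\tilde{\boldsymbol\xi}=B_0\boldsymbol\xi$, $\tilde F=B_0F$ and $\alpha_t=t/T$. For $t\ge T_0$, Assumption 1 and Lemma 2 give

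$$\boldsymbol\xi^{(t)\prime}\boldsymbol\xi^{(t)}/T=\alpha_t\Delta+O_p(\rho),\qquad \boldsymbol\xi^{(t)\prime}G_{0t}\boldsymbol\xi^{(t)}/T=\tilde{\boldsymbol\xi}^{(t)\prime}\tilde{\boldsymbol\xi}^{(t)}/T=\alpha_t\Delta+O_p(\rho).$$

Let $E_t=I-G_{0t}$. Since $0\preceq E_t^2\preceq E_t$, subtracting the two relations gives

$$\boldsymbol\xi^{(t)\prime}E_t\boldsymbol\xi^{(t)}/T=O_p(\rho),\qquad\boldsymbol\xi^{(t)\prime}E_t^2\boldsymbol\xi^{(t)}/T=O_p(\rho).\tag{A3.3}$$

The Woodbury identity gives

$$G_{1t}=G_{0t}-T^{-1}G_{0t}F^{(t)}\Psi_tF^{(t)\prime}G_{0t},\qquad \Psi_t=\big[\kappa(\Phi'\Phi)^{-1}+\tilde F^{(t)\prime}\tilde F^{(t)}/T\big]^{-1}.\tag{A3.4}$$

Because $\alpha_t\ge1/M$, we have $\Psi_t=[\kappa(\Phi'\Phi)^{-1}+\alpha_tI]^{-1}+O_p(\rho)$, whatever the factor strengths. The matrix $\Phi'\Phi$ is block diagonal, and $g_t$ is uncorrelated with $q_t$. Hence

$$\Psi_tF^{(t)\prime}G_{0t}Q^{(t)}/T=\binom{\Gamma_t}{0}+O_p(\rho),\qquad\Gamma_t=\Big[I+\frac{\kappa}{\alpha_t}(\Phi_f'\Phi_f)^{-1}\Big]^{-1}.\tag{A3.5}$$

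The eigenvalues of $\Gamma_t$ lie in $[(1+LM)^{-1},1]$. By (A3.4) and (A3.5),

$$(I-G_{1t})Q^{(t)}=F_f^{(t)}\Gamma_t+F^{(t)}O_p(\rho)+E_t\boldsymbol\xi^{(t)}O_p(1).$$

Call this matrix $\bar F_t$. Then (A3.3) yields

$$\frac{\bar F_t'\bar F_t}T=\alpha_t\Gamma_t^2+O_p(\rho),\quad\frac{\bar F_t'Y^{(t)}}T=\alpha_t\Gamma_t\beta+O_p(\rho),\quad\frac{\bar F_t'Q^{(t)}}T=\alpha_t\Gamma_t+O_p(\rho).\tag{A3.6}$$

*Step 3: The last row.* Let $b_t=(B_0)_{tt}\in(0,1]$, and let $\tilde F_{t\cdot}$ be row $t$ of $\tilde F$. By (A3.4) and Lemma 1.1,

$$-\ell_{1t}'Z_{[t]}=-b_t\sum_{s\le t-h}(B_0)_{ts}\check q_s'+b_t\tilde F_{t\cdot}\,\Psi_tF^{(t)\prime}G_{0t}Z_{[t]}/T .$$

The sum equals row $t$ of $(B_0-I)Q$ minus $\sum_{t-h<s\le t}(B_0-I)_{ts}\check q_s'$. These two terms are negligible, by the two bounds in Lemma 2. So is

$$b_t\tilde F_{t\cdot}-F_{t\cdot}=b_t(\tilde F_{t\cdot}-F_{t\cdot})+(b_t-1)F_{t\cdot}.$$

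Equation (A3.5) remains true with $Z_{[t]}$ in place of $Q^{(t)}$ and $\rho_t$ in place of $\rho$. Together with (A3.1), this shows that $-Z_{[t]}'\ell_{1t}-\Gamma_t\check f_t$ is negligible. Since $\|Z_{[t]}\|^2=O_p(T)$, (A3.2) implies that

$$-Z_{[t]}'\ell_{2t}-\Gamma_t\check f_t\quad\text{is negligible.}\tag{A3.7}$$

*Step 4: The floor $\hat\tau$.* Take $\kappa=\lambda$ and $K=K_f+K_g$. The matrix $\Sigma_1-\Sigma_0$ is positive semidefinite of rank at most $K$. Hence the smallest eigenvalue of $\Sigma_1^{(T_0)}$ lies in $[1,1+m_{T_0-K}]$. Since $(T_0-K)\min(1,m_{T_0-K}^2)\le d$, we obtain $\|G_{1T_0}\|=1+O_p(\rho)$.

By (A3.2), the same holds for $\|G_{2T_0}\|$, whose reciprocal is $1+(\hat\tau-\tau)/\lambda$. Thus

$$\hat\tau-\tau=O_p(\lambda\rho).$$

Now let $k/\lambda$ range over a fixed compact subset of $(0,\infty)$, and set $\kappa=k-\hat\tau+\tau$. Steps 1–3 apply with a suitable $L$, and

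$$H_t(k)=I-(k/\kappa)G_{2t},\qquad k/\kappa=1+O_p(\rho),\qquad\|H_t(k)-(I-G_{1t})\|=O_p(\rho).\tag{A3.8}$$

*Step 5: The penalty $\hat\kappa$.* The criterion defining $\hat\kappa$ is nonincreasing in $k$, because $\mathcal K_{T_0}-\hat\tau I\succeq0$. By (A3.6) and (A3.8), it equals the smallest eigenvalue of $\operatorname{Var}(q_t)^{-1}\Gamma_{T_0}$ plus $o_p(1)$.

The smallest eigenvalue of $\Gamma_{T_0}$ is $[1+\kappa/(\alpha_{T_0}\lambda)]^{-1}$. It is close to one when $k/\lambda$ is small and close to zero when $k/\lambda$ is large. By Assumption 4 and $\operatorname{Var}(q_t)\succeq I$, there is a fixed $L_0$ such that, with probability approaching one, the criterion exceeds $\pi$ at $\lambda/L_0$ and is below $\pi$ at $L_0\lambda$. On this event $\hat\kappa\in[\lambda/L_0,L_0\lambda]$.

*Step 6: The forecast.* By uniformity, we may set $k=\hat\kappa$. Equation (A3.8) gives $\|\hat F_t-\bar F_t\|=O_p(\sqrt T\rho_t)$. Hence (A3.6) and (A3.1) give

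$$\hat\beta_t=\Gamma_t^{-1}\beta+O_p(\rho_t).$$

The last row of $Z_{[t]}$ is zero, so $\hat f_t=-(\hat\kappa/\kappa)Z_{[t]}'\ell_{2t}$. By (A3.7), $\hat f_t-\Gamma_t\check f_t$ is negligible. Using (A3.1) again, $\hat\beta_t'\hat f_t-\beta'\check f_t$ is negligible.

The rest of $e_t$ is $\bar y_t-\beta_0+\beta'(\check f_t-f_t)$. By (3.1), its second moment is $O(1/T)$, uniformly on $\mathcal T$. Since $|\mathcal T|\ge T/2-h$, the theorem follows. ∎

**Proof of Corollary 2.1.** Set

$$\Phi_f=P_{\Phi_g}^\perp\Phi_f^\circ,\qquad v_t=P_\Phi^\perp\varepsilon_t^*,\qquad r_t=P_{\Phi_g}\Phi_f^\circ f_t+P_\Phi\varepsilon_t^*+\varepsilon_t^\dagger .$$

Assumption 3.1 gives $\|P_{\Phi_g}\Phi_f^\circ\|=O(1)$. Hence $\lambda\asymp N^{\psi_f}$ and $\mathbb E\|r_t\|^2\le C$, and Assumption 2 holds.

(a) Take $\tau=0$. Projections do not increase the Frobenius norm of a Gram matrix, so Assumption 3.2 gives $\|VV'\|_F^2=O_p(N^2T+NT^2)$. By (4.1),

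$$\frac dT=O_p\Big(\frac{N^2}{T^2\lambda^2}+\frac N{T\lambda^2}\Big).$$

The second term is at most the first plus $\lambda^{-2}$.

(b) The rows of $V$ are now i.i.d. $N(0,\Omega)$, with $\|\Omega\|\le M$. For a unit vector $a\in\mathbb R^T$, the variable $\|V'a\|^2-\operatorname{tr}\Omega$ is a sum of at most $N$ independent centered $\chi_1^2$ variables with weights at most $M$. By Bernstein's inequality, it exceeds $C(\sqrt{NT}+T)$ in absolute value with probability at most $2\exp(-3T)$. A union bound over a $1/4$-net of at most $9^T$ points gives

$$\|VV'/T-(\operatorname{tr}\Omega/T)I\|=O_p(1+\sqrt{N/T}).$$

Let $\tau$ be the smallest eigenvalue of $VV'/T$. Then $\tau/\lambda^2$ and $d/T\le2m_1^2$ are both $O_p((1+N/T)/\lambda^2)$.

(c) Move $\Phi_gg_t$ into $v_t$, and keep $\Phi_f$, $r_t$ and $\tau$. Assumption 2 then holds with $\Phi=\Phi_f$. The new $D$ is the old one plus $D_g=F_g\Phi_g'\Phi_gF_g'/(T\lambda)$, which has rank at most $K_g$. Let $\chi$ be the Frobenius norm of the old $D$.

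By Weyl's inequalities, $\sum_{j>K_g}m_j^2\le\chi^2$. Each eigenvalue of $D_g$ is at most $\Upsilon$ times the corresponding eigenvalue of $D_g^{(T_0)}$. Hence $m_j\le\Upsilon m_j^0+\chi$ for $j\le K_g$, and

$$d\le K_g\big(1+\log(\Upsilon+\chi)\big)+2\chi^2\le C(1+\log\Upsilon+\chi^2).$$

The arguments for (a) and (b) bound $\chi^2/T$.

(d) Let $\bar\rho^2$ be the nonrandom bound in (a) or (b). By stationarity, the forecast from window $\ell$ has an error with the law of $e_\ell$. The median error exceeds $A\bar\rho$ in absolute value only if at least half of these errors do. By Markov's inequality, this has probability at most

$$\frac2{|\mathcal T|}\sum_{\ell\in\mathcal T}\mathbb P(|e_\ell|>A\bar\rho)\le2\,\mathbb E\min\Big(1,\frac{\mathcal L}{A^2\bar\rho^2}\Big).$$

The limit superior of the right side tends to zero as $A\to\infty$. ∎

### A4 Proof of Theorem 3

We treat the two terms of $\rho_*^2$ separately. For each, we draw a model at random so that it lies in $\mathcal P$ with probability approaching one. We then find $\epsilon$ such that, under the resulting mixture,

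$$\mathbb P(|e_t|>\epsilon)\ge1/12\quad\text{for every }t\in\mathcal T.\tag{A4.1}$$

The fraction of origins with $|e_t|>\epsilon$ is then at least $1/24$ with probability at least $1/24$. For large $T$, some model in $\mathcal P$ therefore has $\mathbb P(\mathcal L\ge\epsilon^2/24)\ge1/25$.

If $\tau>0$, let $O$ be the $N\times T$ matrix whose columns are the coordinate vectors numbered $k+2,\dots,k+T+1$. Let $v_t^\circ$ be a known path in their span whose transformed matrix is $\sqrt{T\tau}\,O'$. If $\tau=0$, let $v_t^\circ=0$.

**The spectral term.** We integrate by parts over the orthogonal group, following the idea of Wahl [2021]. Here the variances change over time, and the direction of differentiation depends on the observation at the forecast origin.

Let $C_0$ be a large absolute constant, and put $\bar\delta_j=\delta_j/C_0$ for $j\le k$. Set $a_{js}=\bar\delta_j$ if $\bar\delta_j\le1$, and $a_{js}=\bar\delta_j^{\,s/T}$ otherwise. Let $U=(U_0,\dots,U_k)$ be a Haar orthogonal matrix acting on the first $k+1$ coordinates. Let $\zeta_{js}$ be standard normals, with $U$, the $\zeta_{js}$ and $\{f_s,u_{s+h}\}$ all independent. Set

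$$x_s=\sqrt\lambda\,U_0f_s+\sqrt\lambda\sum_{j=1}^kU_j\sqrt{a_{js}}\,\zeta_{js}+v_s^\circ .$$

Given $(U,\zeta)$, this is a model with $\Phi_f=\sqrt\lambda U_0$, $R=0$ and $V\Phi_f=0$.

The matrix with entries $\sqrt{a_{js}/\bar\delta_j}\,\zeta_{js}$ has at most $T+1$ rows and columns. Its entries are independent centered Gaussians with variance at most one. Its squared norm is therefore at most $C_0T$ with probability approaching one (Vershynin [2018, Theorem 4.4.5]). On that event, $0\le m_j\le\delta_j$ for all $j$.

Fix an origin $t$, and give the forecaster $y_{s+h}$ for all $s<t$. For fixed data, $f_s$, $\zeta_{js}$ and $u_{s+h}=y_{s+h}-f_s$ are smooth functions of $U$. Let $\partial_j$ be the derivative along the rotation of $U_0$ toward $U_j$. Then

$$\partial_jf_s=\sqrt{a_{js}}\,\zeta_{js},\qquad\partial_j\zeta_{js}=-f_s/\sqrt{a_{js}} .$$

Put $c_{js}=a_{js}^{-1/2}-a_{js}^{1/2}$. The density $p$ of the data given $U$ satisfies

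$$\partial_j\log p=c_{jt}f_t\zeta_{jt}+W_j,\qquad W_j=\sum_{s<t}\big(c_{js}f_s+\sqrt{a_{js}}\,u_{s+h}\big)\zeta_{js}.$$

Let $\chi(e)=\epsilon\tanh(e/\epsilon)$. By invariance, the Haar integral of $\partial_j[\zeta_{jt}\chi(e_t)p]$ is zero. We may integrate this identity over the data, because $\chi$ and $\chi'$ are bounded. The result is

$$\mathbb E\big[\sqrt{a_{jt}}\,\zeta_{jt}^2\chi'(e_t)\big]=\mathbb E[\chi(e_t)\mathcal S_j],\qquad \mathcal S_j=\zeta_{jt}W_j+c_{jt}f_t(\zeta_{jt}^2-1)-\sqrt{a_{jt}}\,f_t .\tag{A4.2}$$

Define

$$I_j=\sum_{s\le t}\big(a_{js}+a_{js}^{-1}\big),\quad\sigma_t=\sum_j\frac{a_{jt}}{I_j},\quad\mathcal A=\sum_j\frac{a_{jt}}{I_j}\zeta_{jt}^2,\quad\mathcal S=\sum_j\frac{\sqrt{a_{jt}}}{I_j}\mathcal S_j .$$

The variables $\zeta_{jt}W_j$ and $f_t(\zeta_{jt}^2-1)$, for $j\le k$, together with $f_t$, are mutually orthogonal. Also $\mathbb EW_j^2+2c_{jt}^2\le2I_j$. Hence

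$$\mathbb E\mathcal S^2\le2\sigma_t+\sigma_t^2,\qquad\mathbb E\mathcal A=\sigma_t,\qquad\mathbb E\mathcal A^2\le3\sigma_t^2 .$$

We have $|\chi|\le\epsilon$ and $\chi'\ge0.4\cdot\mathbb 1_{[-\epsilon,\epsilon]}$. Summing (A4.2) with weights $\sqrt{a_{jt}}/I_j$ therefore gives

$$0.4\,\mathbb E\big[\mathcal A\,\mathbb 1\{|e_t|\le\epsilon\}\big]\le\epsilon\sqrt{\sigma_t(2+\sigma_t)} .$$

If $\epsilon\le\frac15\sqrt{\sigma_t/(2+\sigma_t)}$, it follows that $\mathbb E[\mathcal A\,\mathbb 1\{|e_t|>\epsilon\}]\ge\sigma_t/2$. The Cauchy–Schwarz inequality then gives (A4.1).

It remains to bound $\sigma_t$ from below. If $\bar\delta_j\le1$, then $a_{jt}/I_j\ge\bar\delta_j^2/(2T+2)$. If $\bar\delta_j>1$, then

$$I_j\le2\sum_{s\le t}a_{js}\le2a_{jt}\min\big\{T+1,\,(1-\bar\delta_j^{-1/T})^{-1}\big\}.$$

In both cases, $a_{jt}/I_j\ge c\min\{1,T^{-1}\log(1+\delta_j^2)\}$. Thus (A4.1) holds with

$$\epsilon^2=c\min\Big\{1,\;T^{-1}\sum_j\log(1+\delta_j^2)\Big\}.$$

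**The first term.** Let $b^2=\min\{1,\max(\lambda,\tau)/\lambda^2\}$, and let $o_0$ be the first coordinate vector. With independent standard normals $\omega_s$, set

$$x_s=\sqrt\lambda\,o_0(f_s+b\,\omega_s)+v_s^\circ .$$

Given the data at origin $t$, the factor $f_t$ is normal with variance $b^2/(1+b^2)\ge b^2/2$. So (A4.1) holds with $\epsilon=b/2$.

Let $\boldsymbol\omega$ be the vector of the $\check\omega_s$. The event $0<\|\boldsymbol\omega\|^2\le2T$ has probability approaching one. We show that on this event the model given $\{\omega_s\}$ lies in $\mathcal P$. If $\tau\le\lambda$, take $\Phi_f=\sqrt\lambda o_0$, $v_s=v_s^\circ$ and $r_s=o_0\omega_s$.

If $\tau>\lambda$, put

$$a=\boldsymbol\omega/\|\boldsymbol\omega\|,\qquad o_1=Oa,\qquad\theta=b\sqrt\lambda\,\|\boldsymbol\omega\|/\sqrt{T\tau}.$$

Then $\theta^2\le2\min(1/\lambda,\lambda/\tau)$, so $\lambda\theta^2\le2$ and $\sqrt\tau\,\theta^2\le2$. Let $\mathcal Q$ be the rotation in the plane of $o_0$ and $o_1$ that sends $o_1$ to $(o_1+\theta o_0)/\sqrt{1+\theta^2}$. Take

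$$\Phi_f=\sqrt\lambda\,\mathcal Qo_0,\qquad V=\sqrt{T\tau}\,(\mathcal QO)' .$$

Then $V\Phi_f=0$ and $VV'=T\tau I$, so every $m_j$ is zero. The remainder is

$$R=\sqrt\lambda\,F_f(o_0-\mathcal Qo_0)'+\sqrt{T\tau}\big(\sqrt{1+\theta^2}-1\big)\,a(\mathcal Qo_1)' .$$

Since $\|o_0-\mathcal Qo_0\|\le\theta$, we have $\|R\|_F\le\sqrt2\,\|F_f\|+\sqrt T$, and so $\mathbb E\|R\|_F^2\le6T$.

The larger of the two values of $\epsilon^2$ is at least $c\min(1,\rho_*^2)$, which proves the theorem. ∎
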